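# Sharp Memory Thresholds for Adam: Dimension-Free Convergence and Divergent Spirals

Claude

*Autonomous unpublished manuscript*

## Abstract

For general strongly convex finite sums, the known dimension-independent convergence region of Adam closes at condition number $3+2\sqrt2$. Beyond it, memoryless trajectories that keep turning can diverge. We ask how much memory stops such trajectories, and show that the amount does not grow with the dimension. Take $n$ smooth convex components, condition number $\kappa$, $\beta_1\le\beta_2$, and a second-moment memory of at least a fixed number of epochs. Cyclic Adam is then governed by

$$\theta=n(1-\beta_2)\min\{1,n(1-\beta_1)\}.$$

If $\theta\kappa$ is below an absolute constant, the iterates converge from every start, in every dimension, to one point. That point is the minimizer when the components share one. If $\theta\kappa$ is above another absolute constant, the iterates can diverge for every $n\ge3$, even with a common minimizer. The critical memory $1/(1-\beta_2)$ therefore has order $n\kappa$ for short momentum and $n\sqrt\kappa$ for $\beta_1=\beta_2$. Outward rays need $\theta^2\kappa\gtrsim1$, and the threshold is attained by spirals. Convergence also holds under random reshuffling, and under IID sampling with $\theta=\sqrt n(1-\beta_2)$. The proof bounds half a time derivative of the trajectory by the energy it dissipates.

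## 1 Introduction

Adam (Kingma & Ba, 2015) rescales each coordinate of its momentum by a second-moment estimate that remembers about $1/(1-\beta_2)$ gradients. On a finite sum $f=n^{-1}\sum_if_i$, numerator and denominator are built from the same samples, and their correlation can push the iterates uphill (Reddi et al., 2018). Longer memory weakens this correlation. For a fixed problem, convergence guarantees return once $\beta_2$ exceeds a problem-dependent threshold (Shi et al., 2021; Zhang et al., 2022; 2026).

Anonymous (2026) studied guarantees that hold in all dimensions at once. Without coordinate structure, they obtain one only when the average has condition number below $3+2\sqrt2$. At $\beta_1=\beta_2=0$ this limit is real. Above it, arbitrarily little heterogeneity produces divergent trajectories that keep turning, even where escape along a ray is impossible. Their construction lets both $n$ and the dimension grow.

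We fix $n$ and ask: *how much memory stops a turning trajectory, and must that amount grow with the dimension?* It need not, at any condition number, and for cyclic order we determine it up to absolute constants (Table 1).

**Contributions.**

- **Scalar normal form** (Section 3). Adam's averaged direction is a positive diagonal rescaling of the gradient plus a bias. The bias is $O(\theta)$-Lipschitz in the component gradients, which excludes outward rays for $\kappa\ll\theta^{-2}$.
- **Dimension-free convergence** (Section 4). For $\kappa\le c_0/\theta$ the last iterate converges under all three sampling protocols. We assume no growth condition, common minimizer or bounded trajectory.
- **Sharpness** (Section 5). Cyclic Adam can diverge at $\kappa=C_0/\theta$. Turning trajectories thus need only the square root of the conditioning that rays require.

Table 1: Results for $0\le\beta_1\le\beta_2<1$, with $n(1-\beta_2)$ below an absolute constant. The convergence rows take any $\epsilon>0$.

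| Protocol | Condition | Outcome |
|---|---|---|
| Cyclic, reshuffling | $\theta\kappa\le c_0$ | converges in every dimension (Thm. 2) |
| IID | $\sqrt n(1-\beta_2)\kappa\le c_0$ | converges in every dimension (Thm. 2) |
| Cyclic, $n\ge3$ | $\theta\kappa\ge C_0$ | can diverge (Thm. 3) |
| All three | $\theta^2\kappa\le c_0$ | one equilibrium, no outward ray (Cor. 1) |

**Two mechanisms.** Motion against the gradient dissipates objective value, and the bias can supply it. Around a closed loop, the work of a Lipschitz bias is an area, so it is controlled by half a time derivative of the loop. We show that dissipation controls the same quantity, which gives convergence. The opposite mechanism uses noise as a brake. A coordinate is held still by large noise while its mean gradient is large, and released when that gradient nearly vanishes. Many such coordinates can circulate almost without loss, and a very weak bias then drives them outward.

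## 2 Setup

Let $f_1,\dots,f_n\in C^1(\mathbb R^p)$ have a $\mu$-strongly convex average $f$ with minimizer $x_*$. Write $g=\nabla f$, $G=(\nabla f_i)_{i\le n}$ and $\|G\|^2=n^{-1}\sum_i\|\nabla f_i\|^2$. With $D_f(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle$, we assume

$$\|G(x)-G(y)\|^2\le2L\,D_f(x,y)\quad\text{for all }x,y,\qquad\kappa:=L/\mu.\tag{1}$$

This holds for convex $L$-smooth components. It holds for nonconvex $\ell$-smooth components with $\kappa=(\ell/\mu)^2$. For quadratics with average Hessian $A$ and strong growth $\sum_i\|\nabla f_i\|^2\le D_1\|\nabla f\|^2$, it holds with $\kappa=(D_1/n)\operatorname{cond}(A)$. Differences between any two points satisfy

$$\mu\|\Delta x\|^2\le\langle\Delta x,\Delta g\rangle,\qquad\|\Delta G\|^2\le L\langle\Delta x,\Delta g\rangle.\tag{2}$$

In particular, $G$ is $L$-Lipschitz and $\kappa\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

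**Adam.** Put $q=\beta_1$ and $b=\beta_2$, with $0\le q\le b<1$. Starting from $m_0=v_0=0$, sample $t$ receives $d_t=\nabla f_{i_t}(x_{t-1})$ and sets, coordinatewise,

$$m_t=qm_{t-1}+(1-q)d_t,\quad v_t=bv_{t-1}+(1-b)d_t^2,\quad x_t=x_{t-1}-\gamma_t\frac{m_t}{\sqrt{v_t}+\epsilon}.$$

Bias correction may be on or off. The $n$ samples of epoch $k\ge0$ use $\gamma_t=\eta_k/n$. A *schedule* is $\eta_k=\eta_0(k+1)^{-\alpha}$, with any $\eta_0>0$ and $0<\alpha\le1$. The labels $i_t$ are cyclic, uniformly reshuffled in each epoch, or IID uniform. Throughout, $\delta:=n(1-b)\le1/12$, and

$$\theta=\begin{cases}\delta\min\{1,n(1-q)\}&\text{for cyclic order and reshuffling},\\ \sqrt n\,(1-b)&\text{for IID sampling}.\end{cases}\tag{3}$$

**Frozen fields.** A *stream* is a vector $d\in\mathbb R^n$, with mean $\bar d$ and norm $|d|^2=n^{-1}\sum_id_i^2$. Let $I_k$ be the label at lag $k$ in the stationary label process. For the two epoch orders, the current phase is uniform. Define

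$$m[d]=(1-q)\sum_{k\ge0}q^kd_{I_k},\quad v[d]=(1-b)\sum_{k\ge0}b^kd_{I_k}^2,\quad J(d)=\mathbb E\frac{m[d]}{\sqrt{v[d]}+\epsilon},$$

with $0/0=0$. Following Anonymous (2026), the *frozen field* $U(x)$ applies $J$ to each coordinate stream $(\partial_jf_i(x))_{i\le n}$.

## 3 The scalar normal form

For $d\ne0$ put

$$\rho(d)=\Big(\mathbb E\frac1{\sqrt{v[d]}+\epsilon}\Big)^{-1},\qquad B(d)=\rho(d)\operatorname{Cov}\Big(m[d],\frac1{\sqrt{v[d]}+\epsilon}\Big),$$

and set $\rho(0)=\epsilon$, $B(0)=0$. Since $\mathbb Em[d]=\bar d$,

$$\rho(d)J(d)=\bar d+B(d).\tag{4}$$

**Theorem 1** (Lipschitz bias)**.** *For each protocol and every $\epsilon\ge0$, we have $\rho(d)\asymp|d|+\epsilon$, $|J(d)|\lesssim1$, and*

$$|\rho(d)-\rho(d')|\lesssim|d-d'|,\qquad|B(d)-B(d')|\lesssim\theta|d-d'|.\tag{5}$$

*For cyclic order, $\epsilon=0$, $n\ge3$ and $\delta$ below an absolute constant, some stream $a$ with $\bar a=0$ and $|a|=1$ has $|B(a)|\gtrsim\theta$.*

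*Proof idea.* Under an epoch order, $v$ fluctuates by a fraction $\delta$ and $m$ by a fraction $\min\{1,n(1-q)\}$. The covariance is at most their product, and a stream with two harmonics attains this order. For IID labels we delete one sample at a time (Appendix A). □

Write $\rho(x)$ and $B(x)$ for the vectors obtained from the coordinate streams at $x$, and put $\tilde g=g+B$. The frozen flow $\dot y=-U(y)$ satisfies

$$\rho(y)\odot\dot y=-\tilde g(y).\tag{6}$$

Below, $c_0>0$ is a sufficiently small absolute constant.

**Corollary 1** (One equilibrium and no outward ray)**.** *If $\theta^2\kappa\le c_0$, then*

$$\langle\Delta x,\Delta\tilde g\rangle\ge\tfrac12\langle\Delta x,\Delta g\rangle.\tag{7}$$

*The field $U$ has a unique zero $x_\dagger$, and $\|x_\dagger-x_*\|\lesssim\theta\|G(x_*)\|/\mu$. No $x\ne x_\dagger$ has $U(x)=-c(x-x_\dagger)$ with $c>0$.*

*Proof.* By (2) and (5), $|\langle\Delta x,\Delta B\rangle|\lesssim\theta\sqrt\kappa\,\langle\Delta x,\Delta g\rangle$, which gives (7). A continuous strongly monotone map has exactly one zero, and $U$ and $\tilde g$ have the same zeros. Also $\frac\mu2\|x_*-x_\dagger\|\le\|\tilde g(x_*)\|=\|B(x_*)\|\lesssim\theta\|G(x_*)\|$. An outward direction would give $\langle\tilde g(x),x-x_\dagger\rangle\le0$ by (4), contrary to (7). □

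## 4 Dimension-free convergence

Strong monotonicity does not settle the dynamics, because the entries of $\rho$ vary along the trajectory and their ratios are unbounded. The next theorem gives the additional margin that is needed.

**Theorem 2** (Convergence in every dimension)**.** *Assume (1), $\theta\kappa\le c_0$ and $\epsilon>0$. For every dimension, initial point, schedule and bias convention, Adam satisfies $x_t\to x_\dagger$. Under reshuffling and IID sampling this holds almost surely. If all component gradients vanish at $x_*$, then $x_t\to x_*$.*

The threshold does not involve $\epsilon$. For quadratics with strong growth it reads

$$\frac{D_1}n\le\frac{c_0}{\theta\operatorname{cond}(A)}.$$

At fixed $n$, a long enough memory therefore tolerates any given heterogeneity and conditioning, in all dimensions and all orthonormal bases at once.

**Half a derivative.** Fix $T>0$, put $w(s)=e^{-|s|/T}$, and let $\Delta_\tau y(s)=y(s+\tau)-y(s)$. For Lipschitz curves define

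$$[y,h]=\int_0^T\frac{d\tau}{\tau^2}\int_{\mathbb R}w\,\langle\Delta_\tau y,\Delta_\tau h\rangle\,ds,\qquad[y]=[y,y]^{1/2}.$$

This is a localized $H^{1/2}$ inner product in time.

**Proposition 1** (Half-derivative inequality)**.** *Let $y,\rho,h:\mathbb R\to\mathbb R^p$ be Lipschitz, with $\rho_j\ge0$, $|\dot y_j|\le3$ and $h=\rho\odot\dot y$ almost everywhere. Define the dissipation $\mathcal D=\int w\sum_j\rho_j\dot y_j^2\,ds$. Then*

$$|[y,h]|\lesssim\mathcal D+\sqrt{\mathcal D\,[y]\,[\rho]}.\tag{8}$$

*Proof idea for Theorem 2.* Along a solution of (6), put $E=[y,g(y)]$. By (2) and (5), $[y][\rho]\lesssim\sqrt\kappa E$, so (7) and (8) give $E\lesssim\sqrt\kappa\,\mathcal D$. Up to boundary terms, the work of the bias is at most a constant times

$$[y][B]\lesssim\theta\sqrt\kappa\,E\lesssim\theta\kappa\,\mathcal D.$$

For small $\theta\kappa$, dissipation dominates. It follows that every solution that is bounded in the past is constant (Appendix B). If the actual iterates failed to converge, shifting and rescaling them would produce a nonconstant one (Appendix C). □

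## 5 Divergent spirals and the critical memory

**Theorem 3** (Divergence at $\kappa\asymp1/\theta$)**.** *There are absolute constants $\delta_0,C_0>0$ with the following property. Fix $n\ge3$, a pair $q\le b$ with $\delta\le\delta_0$, any $\epsilon\ge0$, a schedule and a bias convention. In some finite dimension there are $\mu$-strongly convex, $L$-smooth functions $f_1,\dots,f_n$, all minimized at the origin, with*

$$L/\mu\le C_0/\theta,$$

*and an initial point from which cyclic Adam satisfies $\|x_t\|\to\infty$.*

**Construction.** Let $K$ be a large multiple of $\theta^{-1/2}$. There are two kinds of coordinates, each present in many phases. *Gate* coordinates alternate between noise of size $K$, which stops them, and no noise, which lets them move at unit speed on a gradient of size $1/K$. They dissipate $O(1/K)$ per turn. *Driving* coordinates follow the biased stream of Theorem 1 and supply order $K\theta$ per turn. The surplus produces an expanding spiral. Its gradients satisfy the smooth convex interpolation inequalities with condition number $O(K^2)$, and with enough slack to interpolate the actual iterates (Appendix D).

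**The critical memory.** For $n\ge3$ and $\delta\le\delta_0$, Theorems 2 and 3 place the largest safe condition number of cyclic Adam between $c_0/\theta$ and $C_0/\theta$. For large $\kappa$, the transition thus occurs at

$$\frac1{1-\beta_2}\asymp n\kappa\quad\text{if }n(1-\beta_1)\ge1,\qquad\frac1{1-\beta_2}\asymp n\sqrt\kappa\quad\text{if }\beta_1=\beta_2.$$

When $\theta\le c_0/C_0$, the divergent instances also satisfy Corollary 1. Their frozen field has a single zero, at the minimizer, and no outward ray.

## 6 Related work

**Convergence of Adam.** Shi et al. (2021), Zhang et al. (2022; 2026) and Wang et al. (2024) treat nonconvex finite sums under growth conditions. They bound the smallest gradient along the run, for $\beta_2$ above a problem-dependent threshold. Theorem 2 uses strong convexity to obtain a threshold that is uniform in dimension, is sharp for cyclic order, and gives convergence of the whole sequence. Dereich & Jentzen (2024) identify zeros of the averaged IID field as the limits of Adam. Dereich et al. (2026) prove unconditional error bounds with rates for strongly convex problems. Their noise grows sublinearly in the parameter, which excludes quadratics with different Hessians.

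**Divergence.** The closest work is Anonymous (2026). From it we take the frozen field, the contrast between rays and turning trajectories, and the device of giving cyclic shifts of one stream to different coordinates. Identity (4) is a variant of their covariance identity. Our construction uses the interpolation theorem of Taylor et al. (2017). Goujaud et al. (2023) used that theorem with rotationally symmetric cycles to obtain heavy-ball counterexamples.

**Analytic tools.** Half-order time derivatives are a classical source of coercivity for parabolic equations (Kaplan, 1966), and noncausal multipliers play a similar role in feedback stability (Zames & Falb, 1968). The cancellation in Proposition 1 is the one familiar from commutator estimates (Calderón, 1965). Rescaling at infinity follows Borkar & Meyn (2000). The logarithmic sum in Appendix C is in the style of Défossez et al. (2022). Dereich & Jentzen (2026) also bound inverse moments of $v$ by Laplace transforms.

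## 7 Conclusion

At a fixed number of components, memory removes the conditioning barrier to dimension-free convergence. For cyclic order the transition is at $\theta\kappa\asymp1$, well before outward rays can appear. We have not optimized the constants or proved rates, and Theorem 2 takes $\epsilon>0$. The divergent sums are not quadratic, depend on the schedule, and are shown to diverge from one initial point. Sharpness for quadratics and for the random protocols remains open.

## Guide to the proofs

Table 2: Proof roadmap.

| Result | Proof path | Appendix |
|---|---|---|
| Theorem 1 | Moment bounds → differentiation; two harmonics | A |
| Theorem 2 | Half-derivative inequality → rigidity → rescaled iterates | B, C |
| Theorem 3 | Profiles → spiral → interpolation | D |

## A The scalar normal form

### A.1 Moment bounds

Let $|d|=|h|=|a|=1$ and $v=v[d]$. The derivative of $v$ along $h$ is $v'=2(1-b)\sum_kb^kd_{I_k}h_{I_k}$. Put

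$$\psi(z)=\frac{1+\epsilon}{\sqrt z+\epsilon},\qquad\Psi_0=\psi(v),\qquad\Psi_1=\psi'(v)v'.$$

The function $\psi$ is convex with $\psi(1)=1$, so $\mathbb E\Psi_0\ge1$. Moreover $\psi\le\max(1,z^{-1/2})$, $(1+\epsilon)|\psi'|=\psi^2/(2\sqrt z)$ and $\psi''\le\psi/z^2$. Hence each of $\psi$, $(1+\epsilon)|\psi'|$ and $\psi''$ is at most $1+z^{-5/2}$.

**Lemma 1.** *We have $\mathbb Ev^{-5}\lesssim1$, $\mathbb Ev'^2\lesssim1$, and $|\operatorname{Cov}(m[a],\Psi_j)|\lesssim\theta$ for $j=0,1$.*

*Proof. Epoch orders.* The number $N_i(k)$ of occurrences of $i$ among $I_0,\dots,I_k$ differs from $(k+1)/n$ by at most $2$. The filter with parameter $r$ gives label $i$ the total weight $(1-r)^2\sum_kr^kN_i(k)$, which is therefore within $2(1-r)$ of $1/n$. Thus

$$|v-1|\le2\delta,\qquad|v'-\mathbb Ev'|\le4\delta,\qquad|m[a]-\bar a|\le2n(1-q).$$

Also $|\mathbb Ev'|\le2$ and $\mathbb Em[a]^2\le1$. The standard deviation of $\Psi_j$ is $\lesssim\delta$, and that of $m[a]$ is at most $2\min\{1,n(1-q)\}$. Cauchy–Schwarz finishes this case.

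*IID sampling.* Each $d_{I_k}^2$ lies in $[0,n]$ and has mean one. Convexity gives $\mathbb Ee^{-zd_{I_k}^2}\le1-(1-e^{-zn})/n$. Using $1-e^{-z}\ge z/(1+z)$, an integral comparison and $\log(1/b)\le2(1-b)$,

$$\mathbb Ee^{-sv}\le\exp\Big(-\frac1n\sum_{k\ge0}\frac{s\delta b^k}{1+s\delta b^k}\Big)\le(1+s\delta)^{-1/(2\delta)}\le(1+s/12)^{-6}.$$

Integration against $s^4ds$ bounds $\mathbb Ev^{-5}$. Independence gives $\operatorname{Var}v'\le4\delta$.

Let $v_k,v_k',\Psi_{j,k}$ be obtained by deleting the lag-$k$ terms. They are independent of $I_k$. Closing the gap in the history shows that $v_k$ is at least $b$ times a copy of $v$. So $v_k$ and $v_k'$ satisfy the same moment bounds. By the mean value theorem,

$$|\Psi_j-\Psi_{j,k}|\lesssim(1-b)(d_{I_k}^2+h_{I_k}^2)\,(1+v_k^{-5/2})(1+|v_k'|).$$

Hence $\mathbb E|\Psi_j-\Psi_{j,k}|\lesssim1-b$. Since $|a_i-\bar a|\le\sqrt n$, we get $|\operatorname{Cov}(a_{I_k},\Psi_j)|\lesssim\sqrt n(1-b)$. Average over $k$ with weights $(1-q)q^k$. □

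### A.2 Proof of Theorem 1

*Upper bounds.* Both $\rho$ and $B$ are jointly homogeneous of degree one in $(d,\epsilon)$, so we may take $|d|=1$. Then

$$\rho=\frac{1+\epsilon}{\mathbb E\Psi_0},\qquad B=\frac{\operatorname{Cov}(m[d],\Psi_0)}{\mathbb E\Psi_0}.$$

Lemma 1 gives $\rho\asymp1+\epsilon$ and $|B|\lesssim\theta$, and (4) gives $|J|\lesssim1$. The derivatives along $h$ are

$$\rho'=-\frac{(1+\epsilon)\mathbb E\Psi_1}{(\mathbb E\Psi_0)^2},\qquad B'=\frac{\operatorname{Cov}(m[h],\Psi_0)+\operatorname{Cov}(m[d],\Psi_1)-B\,\mathbb E\Psi_1}{\mathbb E\Psi_0}.$$

Differentiation under the expectation is justified because, near $d$, the variable $v$ is at least a positive multiple of $v[e_i]$ for one basis vector $e_i$. Lemma 1 yields $|\rho'|\lesssim1$ and $|B'|\lesssim\theta$. Both maps are continuous at $0$, since $|B|\lesssim\theta|d|$ and $\epsilon\le\rho\le|d|+\epsilon$. This proves (5).

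*Lower bound.* Put $\omega=2\pi/n$, and let $H_r(\xi)=(1-r)/(1-re^{-\mathrm i\xi})$ be the filter multiplier. Since

$$|H_r(\xi)|^{-2}=1+\frac{4r\sin^2(\xi/2)}{(1-r)^2},$$

we have $|H_r(\omega)|\gtrsim\min\{1,n(1-r)\}$, and $|H_r(2\omega)|\le|H_r(\omega)|$ for $n\ge3$. For $|\zeta|=1$ and real $s$, consider the stream

$$a_i=2\cos\omega(i+s)+2\operatorname{Re}\big(\zeta e^{2\mathrm i\omega(i+s)}\big).$$

It has mean zero and norm at most $4$. Averaging $\mathbb E(m[a]v[a])$ over $s\in[0,n]$ retains only frequency triples with sum zero. The average equals

$$2\operatorname{Re}\Big(\zeta\big[H_q(2\omega)\overline{H_b(2\omega)}+2\overline{H_q(\omega)}H_b(\omega)\big]\Big).$$

The bracket has modulus at least $|H_q(\omega)H_b(\omega)|\gtrsim\theta$. Choosing $\zeta$ and $s$ and normalizing gives $\bar a=0$, $|a|=1$ and $|\mathbb E(mv)|\gtrsim\theta$. Finally, $\mathbb Em=0$, $\mathbb E|m|\le2\theta/\delta$ and $|v-1|\le2\delta$. Expanding $v^{-1/2}$ gives $|J(a)+\frac12\mathbb E(mv)|\lesssim\theta\delta$. For small $\delta$, $|B(a)|=\rho|J(a)|\gtrsim\theta$. □

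## B Half derivatives and rigidity

### B.1 Proof of Proposition 1

First take $p=1$ and write $u=\dot y$. Shifts by at most $T$ change $w$ by a factor of at most $e$. Fix $\lambda>0$. For each lag $\tau$, split

$$\rho=\rho^\flat+\rho^\sharp,\qquad\rho^\flat=\min(\rho,\tau/\lambda).$$

*The part $\rho^\flat u$.* We have $\int_0^\infty\min(\rho,\tau/\lambda)^2\tau^{-2}d\tau=2\rho/\lambda$. Bound $|\Delta_\tau(\rho^\flat u)|$ by the sum of its endpoint magnitudes and apply Cauchy–Schwarz. The contribution to $[y,h]$ is $\lesssim[y]\sqrt{\mathcal D/\lambda}$.

*The part $\rho^\sharp u$.* Writing $\Delta_\tau y$ as an integral of $u$ and shifting $s$ gives

$$\int w\,\Delta_\tau y\,\Delta_\tau(\rho^\sharp u)\,ds=\int_0^\tau\!dr\int u(s)u(s+r)\big[w(s+r-\tau)\rho^\sharp(s+r)-w(s)\rho^\sharp(s)\big]ds.$$

Let $\mathbf 1_r(s)$ indicate that $r<\lambda\max\{\rho(s),\rho(s+r)\}$. As $r\le\tau$, we have $|\Delta_r\rho^\sharp|\le|\Delta_r\rho|\mathbf 1_r$. For nonnegative numbers,

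$$|w_1a_1-w_2a_2|\le\max(w_1,w_2)|a_1-a_2|+|w_1-w_2|\min(a_1,a_2).$$

The bracket is therefore bounded in modulus by a constant times

$$w(s)\Big(|\Delta_r\rho|\mathbf 1_r+\frac\tau T\min\{\rho(s),\rho(s+r)\}\Big).$$

For the second term, the minimum times $|u(s)u(s+r)|$ is at most $(\rho u^2)(s)+(\rho u^2)(s+r)$. Since $\int_0^T\tau^{-2}(\tau/T)\tau\,d\tau=1$, it contributes $\lesssim\mathcal D$.

For the first term, integrate over $\tau\ge r$ and apply Cauchy–Schwarz:

$$\int_0^T\!dr\int w\frac{|\Delta_r\rho|}r|u(s)u(s+r)|\mathbf 1_r\,ds\le[\rho]\Big(\int_0^T\!dr\int w\,u(s)^2u(s+r)^2\mathbf 1_r\,ds\Big)^{1/2}.$$

Bound $u^2$ by $9$ at the endpoint with smaller $\rho$. With the other endpoint fixed, $r$ ranges over a length at most $\lambda\rho$. So the last double integral is $\lesssim\lambda\mathcal D$.

Summing over coordinates with a common $\lambda$ and using Cauchy–Schwarz gives

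$$|[y,h]|\lesssim\mathcal D+\sqrt{\mathcal D}\,\big(\lambda^{-1/2}[y]+\lambda^{1/2}[\rho]\big).$$

Take the infimum over $\lambda$. □

### B.2 The work of the bias

**Lemma 2.** *For Lipschitz curves put $\|h\|_T^2=[h]^2+T^{-1}\int w\|h\|^2$. Then $|\int w\langle h,\dot y\rangle|\lesssim\|h\|_T\|y\|_T$.*

*Proof.* Let $\chi=\sqrt w$. By Plancherel,

$$\int|\xi|\,\|\widehat{\chi h}\|^2d\xi\asymp\int_0^\infty\|\Delta_\tau(\chi h)\|_{L^2}^2\frac{d\tau}{\tau^2}\lesssim\|h\|_T^2.$$

The last step uses $|\Delta_\tau\chi|\lesssim\chi\tau/T$ for $\tau\le T$, and the triangle inequality for $\tau>T$. Now

$$w\langle h,\dot y\rangle=\langle\chi h,(\chi y)'\rangle-\chi\chi'\langle h,y\rangle.$$

Apply Plancherel and Cauchy–Schwarz to the first term, and $|\chi'|\le\chi/T$ to the second. □

### B.3 Rigidity

**Proposition 2.** *Assume (1), $\theta\kappa\le c_0$, $\epsilon\ge0$ and $x_\dagger=0$. Let $y:\mathbb R\to\mathbb R^p$ be Lipschitz, with $|\dot y_j|\le3$, and let (6) hold almost everywhere. If $y$ is bounded on $(-\infty,0]$, then $y\equiv0$.*

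*Proof.* Evaluate all maps along $y$. They grow at most polynomially in time, so the weighted integrals below are finite. Put $E=[y,g]$. Integrating (2), (5) and (7) gives

$$[y]^2\le E/\mu,\qquad[\rho]^2\lesssim LE,\qquad[B]^2\lesssim\theta^2LE,\qquad[y,\tilde g]\ge E/2.$$

Proposition 1 with $h=-\tilde g$ yields $E\lesssim\mathcal D+(\mathcal D\sqrt\kappa E)^{1/2}$. Hence $E\lesssim\sqrt\kappa\,\mathcal D$.

Put $F=D_f(y,0)$, $B_0=B(y)-B(0)$ and $F_\pm=T^{-1}\int_{\pm s>0}wF$. Since $\tilde g(0)=0$, we have $g(y)-g(0)=\tilde g(y)-B_0$. Thus

$$\dot F=-\sum_j\rho_j\dot y_j^2-\langle B_0,\dot y\rangle.$$

Also $\|y\|^2\le2F/\mu$, and $\|B_0\|^2\lesssim\theta^2LF$ by (1). Integrating against $w$ and using Lemma 2,

$$\mathcal D+F_+-F_-=-\int w\langle B_0,\dot y\rangle\lesssim\theta\sqrt\kappa\,(E+F_++F_-)\lesssim\theta\kappa\,(\mathcal D+F_++F_-).$$

Choose $c_0$ so that the final coefficient, including its absolute constant, is at most $1/2$. Then

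$$\mathcal D\le3F_-\qquad\text{for every }T>0.\tag{9}$$

Now $F_-\le\sup_{s\le0}F$, so letting $T\to\infty$ gives $\int_{\mathbb R}\sum_j\rho_j\dot y_j^2<\infty$. By (6) and (7),

$$\tfrac14\mu^2\|y\|^2\le\|\tilde g\|^2\le\|\rho\|_\infty\sum_j\rho_j\dot y_j^2.$$

Since $\rho$ has linear growth, $\|y\|^2/(1+\|y\|)$ is integrable. Being Lipschitz, $y$ tends to zero at $-\infty$. Consequently $F_-\to0$ as $T\to\infty$. Now (9) shows that the total dissipation is zero, and the last display gives $y\equiv0$. □

## C From rigidity to the actual iterates

In this appendix, constants in $O(\cdot)$ may depend on the instance and the algorithmic parameters. Bias correction multiplies each coordinate of the direction by $1+o(1)$, so it does not affect the limits below.

**Speed.** Consider one coordinate, with input $d_t$ and raw direction $u_t$. Put $V_t=v_t+\epsilon^2$ and $z_t=|d_t|/\sqrt{V_t}\le(1-b)^{-1/2}$. From $V_t\ge b^kV_{t-k}$ and $q\le b$, for every $\epsilon\ge0$,

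$$|u_t|\le(1-q)\sum_{k<t}q^{k/2}z_{t-k}\le2(1-b)^{-1/2}.\tag{10}$$

The weights here sum to at most $2$. For $\epsilon>0$, put $\ell_t=\log(V_t/\epsilon^2)\ge0$. Then

$$(1-b)z_t^2\le1-bV_{t-1}/V_t\le2(1-b)+\ell_t-\ell_{t-1}.$$

The steps are nonincreasing, so summation by parts bounds $\sum_{t=t_1}^{t_2}\gamma_t(\ell_t-\ell_{t-1})$ by $\gamma_{t_1}\max_{t\le t_2}\ell_t$. Combining this with (10) and $2z\le1+z^2$,

$$\sum_{t=t_1}^{t_2}\gamma_t|u_t|\le3\sum_{t=t_1}^{t_2}\gamma_t+O\Big(\gamma_{t_1}\log\big(2+\max_{t\le t_2}\|x_t\|\big)\Big).\tag{11}$$

**Label frequencies.** Measure time by cumulative step. Fix a finite word of labels, with stationary probability $\pi$, and fix $H>0$. Consider the samples in $[s,s+H]$ whose latest labels spell the word. Almost surely, their total step tends to $H\pi$ as $s\to\infty$.

Indeed, after finitely many epochs the counts per epoch are bounded, have mean $n\pi$, and have a finite range of dependence. In a window starting at epoch $k$, the squared steps sum to $O(\eta_k)$. Hoeffding's inequality, applied to finitely many residue classes of epochs, bounds the probability of any fixed deviation by $O(e^{-c/\eta_k})$. This is summable in $k$. We fix a label sequence with this property for all words and all rational $H$.

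**Proof of Theorem 2.** Translate $x_\dagger$ to zero. Let $x(s)$ interpolate the iterates linearly, with $x(s)=x_0$ for $s\le0$. Suppose $x(s)\not\to0$.

- If $x$ is bounded, take $r_k=1$ and $s_k\to\infty$ with $\inf_k\|x(s_k)\|>0$.
- Otherwise, take $r_k\to\infty$, and let $s_k$ be the first time $\|x\|$ reaches $r_k$.

By (10), the curves $y_k(s)=x(s_k+r_ks)/r_k$ are uniformly Lipschitz. They are also uniformly bounded on $(-\infty,0]$. A subsequence converges locally uniformly to a curve $y$ that is bounded in the past and has $y(0)\ne0$. By (11), $|\dot y_j|\le3$.

Along a further subsequence, the functions $(f_i(r_k\,\cdot)-f_i(0))/r_k^2$ converge in $C^1_{\rm loc}$. The limiting sum has the same $\mu$ and satisfies (1). Define $\rho,\tilde g,J$ for this sum with regularizer $\lim\epsilon/r_k$. In both cases $\tilde g(0)=0$. By Proposition 2, it suffices to show that $y$ solves (6).

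Fix a coordinate $j$, and let $d(s)$ be its limiting stream at $y(s)$. Where $\rho(d(s))=0$, both sides of (6) vanish. Let $S$ be a compact interval on which $\rho(d(s))>0$. The corresponding sample indices tend to infinity. In the unbounded case this holds because $y\ne0$ on $S$.

For $l\ge l_0$, let $\Omega$ be the event that the latest $l_0$ labels include all $n$ labels. Let $\varphi_l(s)$ be $\mathbf 1_\Omega$ times the frozen direction of $d(s)$ computed from the latest $l$ labels. On $\Omega$ its denominator is bounded below, uniformly in $s\in S$ and $l\ge l_0$. All past inputs divided by $r_k$ are bounded, and the latest $l$ of them approach the corresponding entries of $d(s)$. Hence, uniformly on $S$ as $k\to\infty$,

$$|u_t\mathbf 1_\Omega-\varphi_l(s)|\le O_{l_0}(b^{l/2})+o(1).$$

For each word, $\varphi_l$ is continuous in $s$. By the frequency property, $r_k^{-1}\sum\gamma_t\varphi_l$ over these samples tends to $\int_S\mathbb E\varphi_l\,ds$. Let $l\to\infty$ and then $l_0\to\infty$, using (10) and $\mathbb P(\Omega)\to1$. The increment of $y_j$ over $S$ equals $-\int_SJ(d(s))\,ds$. By (4), $y$ solves (6), which is the required contradiction. □

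## D The divergent spiral

We prove Theorem 3. Here $J,\rho,B$ refer to cyclic order at $\epsilon=0$. They are smooth away from zero and invariant under cyclic shifts, and $J$ and $B$ are odd.

Put $K=(A_0/\theta)^{1/2}$ and $M=\lceil\theta^{-2}\rceil$. We first choose the absolute constant $A_0$ large, and then $\delta_0$ small. As $\theta\le\delta_0$ tends to zero, $K\to\infty$ and $K\theta\to0$. In D.1, $o(1)$ refers to this limit and is uniform in $n,q,b$.

### D.1 Profiles

Every profile is a function of a phase $\phi$ and changes sign under $\phi\mapsto\phi+2$. Profiles have a gate part (index 1) and a driving part (index 2), with inner product

$$\langle y,z\rangle=\int_0^4(y_1z_1+My_2z_2)\,d\phi.$$

For stream-valued profiles we also average over the $n$ entries. We define a stream profile $d$, and write $g=\bar d$ and $u=J(d)$.

**Driving part.** Take $a$ from Theorem 1 and a mean-zero unit stream $a^\perp$ orthogonal to it. Put

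$$a(\phi)=a\cos\tfrac{\pi\phi}2+a^\perp\sin\tfrac{\pi\phi}2,\qquad\beta(\phi)=B(a(\phi)),\qquad d_2=K\theta\big(a(\phi)-\tfrac12\beta(\phi)\mathbf 1\big).$$

We have $|\beta|+|\beta'|\lesssim\theta$ and $|\beta(0)|\gtrsim\theta$, so $\int\beta^2\asymp\theta^2$. By (4) and (5), $\rho J$ at $a(\phi)-\beta\mathbf 1/2$ differs from $\beta/2$ by $\lesssim\theta|\beta|$. Thus $u_2$ has the sign and order of $\beta$, whereas $g_2=-K\theta\beta/2$. Therefore

$$-M\int_0^4g_2u_2\asymp K\theta.$$

**Gate part.** Since $\beta$ changes sign, some mean-zero unit stream $a_0$ has $B(a_0)=0$. Set $d_1=g_1\mathbf 1+\sigma a_0$, with $g_1$ and $\sigma$ defined on $[0,2]$ as follows. The function $g_1$ is piecewise linear through

$$(0,1),\quad(1/K,1/K),\quad(1,1/K),\quad(1+1/K,-1),\quad(2,-1).$$

With $e=\operatorname{dist}(\phi,\mathbb Z)$, put $\sigma=0$ on $[0,1]$ and $\sigma=\min(K^2e,Ke^{2/3})$ on $[1,2]$. Then $d_1$ is Lipschitz, piecewise smooth and never zero.

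On $[0,1]$ the stream is positive and constant across labels, so $u_1=1$. On $[1,2]$, (5) and $B(\sigma a_0)=0$ give $|u_1|\lesssim\min(1,1/\sigma)\le K^{-1}e^{-2/3}$. Let $u_\infty$ be the profile equal to $1$ on $[0,1]$ and $0$ on $(1,2)$. For every interval $I$ of length at most $4$,

$$\int_I|u_1-u_\infty|\lesssim|I|^{1/3}/K.\tag{12}$$

In particular, $|\int_0^4g_1u_1|\lesssim1/K$. Fix $A_0$ so large that the driving part dominates. The net power then satisfies

$$P:=-\langle g,u\rangle\asymp K\theta=o(1),\qquad P>0.$$

The definitions also give $\|u\|\lesssim1$ and $\|d\|+\|d'\|\lesssim K$. For the latter, note that $\int g_1'^2\lesssim K$ and $\int\sigma'^2\lesssim K^4K^{-3}+K^2\int_0^1e^{-2/3}de$.

**Positions.** For $0\le\lambda\le1$, the profile

$$Y(\phi)=-\frac1{1+\exp(-2\lambda)}\int_0^2\exp(-\lambda s)\,u(\phi-s)\,ds$$

solves $Y'+\lambda Y=-u$, and $\|Y\|+\|Y'\|\lesssim1$. Put $R(\tau)=\langle g,Y(\cdot+\tau)\rangle$.

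Let $\theta,\lambda\to0$. The driving part contributes $\lesssim K\theta$ to $R$. By (12), $Y_1$ tends uniformly to the profile equal to $1/2$ on $[-1,0]$ and $1/2-\phi$ on $[0,1]$. In $L^1$, $g_1$ tends to the profile equal to $1$ on $(-1,0)$ and $0$ on $(0,1)$. So $R$ tends uniformly to the profile $R_\infty$ equal to $1-\tau^2$ on $[-1,1]$.

By continuity in $\lambda$, we can fix $\lambda\in(0,2P)$ with $\lambda R(0)=P$. This gives $R'(0)=P-\lambda R(0)=0$. Moreover,

$$R''(\tau)=\langle g',u(\cdot+\tau)\rangle-\lambda R'(\tau).$$

The last term and the driving part are $o(1)$. The gate part is

$$-2\int_0^{1/K}\big[(K-1)u_1(\phi+\tau)+(K+1)u_1(1+\phi+\tau)\big]d\phi.$$

We have $u_\infty(z)+u_\infty(1+z)=1$ for almost every $z\in(-1,1)$. By (12), replacing $u_1$ with $u_\infty$ costs $\lesssim K^{-1/3}$. Hence $R''=-2+o(1)$ uniformly on $[-1/2,1/2]$. Also $R_\infty(0)-R_\infty(\tau)\ge\tau^2/2$ on $[-2,2]$. For small $\delta_0$, these facts give

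$$R(0)\ge\tfrac12,\qquad R(0)-R(\tau)\ge\tau^2/4\quad(|\tau|\le2).\tag{13}$$

### D.2 An expanding curve with a convexity margin

For $t>0$, let $r_t=\lambda t$ and $\phi_t=\lambda^{-1}\log t$. Define

$$X(t)=r_tY(\cdot+\phi_t),\qquad\Gamma(t)=r_t\,d(\cdot+\phi_t),\qquad X(0)=\Gamma(0)=0.$$

These curves are Lipschitz, and $\dot X=-u(\cdot+\phi_t)=-J(\Gamma)$. For times $s,t$, let $\tau\in[-2,2]$ represent $\phi_t-\phi_s$ modulo $4$, with $\tau=0$ if $st=0$. Put

$$Q=(r_t-r_s)^2+r_sr_t\tau^2\ \ge\ \lambda^2(t-s)^2.$$

Since $\langle\bar\Gamma,\dot X\rangle=r_tP=\lambda r_tR(0)$, (13) gives

$$\int_s^t\langle\bar\Gamma(z)-\bar\Gamma(s),\dot X(z)\rangle dz=\tfrac12R(0)(r_t-r_s)^2+r_sr_t\big(R(0)-R(\tau)\big)\ge Q/4.$$

For any Lipschitz profile $W$,

$$\|r_tW(\cdot+\tau)-r_sW\|^2=(r_t-r_s)^2\|W\|^2+r_sr_t\|W(\cdot+\tau)-W\|^2\le(\|W\|^2+\|W'\|^2)Q.$$

Thus $\|\Delta X\|^2\lesssim Q$ and $\|\Delta\Gamma\|^2\lesssim K^2Q$.

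**Finite dimension.** From now on, $O(\cdot)$ may depend on the profiles and the algorithmic parameters. Keep $N$ equally spaced phases in $[0,4)$. At each phase take one gate copy and $M$ driving copies. Replace each copy by $n$ coordinates with the same position, which receive the $n$ cyclic shifts of its stream. This defines curves $X,\Gamma_1,\dots,\Gamma_n$ in $\mathbb R^p$, where $p=nN(M+1)$. Coordinatewise, $\dot X=-J(\Gamma)$ still holds.

Use $4/(nN)$ times the Euclidean inner product. For each $i$, the sum over cyclic shifts reproduces the average over stream entries. Each of the three quantities bounded above is an integral, over part of the square between $s$ and $t$, of an inner product of two time derivatives. These derivatives are shifts of $-u$ and $\lambda d+d'$, which have bounded variation. The new inner products are Riemann sums for the old ones, with uniform error $O(1/N)$. So each quantity changes by $O((t-s)^2/N)$.

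Fix $N$ large. Then fix a small absolute $\mu>0$ and put $Z_i=\Gamma_i-\mu X$. This subtraction lowers the integral by $\mu\|\Delta X\|^2/2$. For all $s,t\ge0$ we obtain

$$\int_s^t\langle Z_i(z)-Z_i(s),\dot X(z)\rangle dz\ge Q/16,\qquad\|Z_i(t)-Z_i(s)\|^2\lesssim K^2Q.\tag{14}$$

Because $Q\ge\lambda^2(t-s)^2$, these bounds persist, with $Q/32$, after adding $\nu$-Lipschitz curves to $X$ and $Z_i$, for all sufficiently small $\nu>0$.

### D.3 Interpolating the actual iterates

We use the following case of Taylor et al. (2017, Theorem 4). A finite family $(x_l,\zeta_l,\varphi_l)$ consists of points, gradients and values of a convex $\Lambda$-smooth function if and only if

$$\varphi_k-\varphi_l-\langle\zeta_l,x_k-x_l\rangle\ge\frac{\|\zeta_k-\zeta_l\|^2}{2\Lambda}\qquad\text{for all }k,l.\tag{15}$$

Arzelà–Ascoli extends this to countable families. Multiplying the inner product and the values by a common constant preserves (15), so our normalization is harmless.

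**The run.** We choose $\nu$ small, then an epoch $k_0$ large, and finally a time $t_*$ large. The constants in $O(\cdot)$ do not depend on these three choices. Put

$$x_0=X(t_*),\qquad t_k=t_*+\sum_{k_0\le l<k}\eta_l,\qquad T_k=\sum_{k\le l<k_0}\eta_l.$$

Let $x_{k,i}$ be the query point of sample $i$ in epoch $k$. Run Adam from zero moments on the inputs

$$G_{k,i}=\Gamma_i(t_k)+\mu\,(x_{\min(k,k_0),i}-x_0).\tag{16}$$

We will find functions with $\nabla f_i(x_{k,i})=G_{k,i}$.

By (10), $\|G_{l,i}-\Gamma_i(t_k)\|=O(|k-l|+T_0+1)$. Sum these errors against the geometric filters, using Minkowski's inequality for $\sqrt v$. After division by $t_k$, the values of $m$ and $\sqrt v$ in epochs $k$ and $k+1$ are within $O(b^{nk/2}+(T_0+1)/t_*)$ of the frozen values for $\Gamma(t_k)/t_k$. The frozen denominators are bounded below, because $d_1$ and $d_2$ never vanish. Regularization adds $O(1/t_*)$, and bias correction adds $O(b^{nk})$. The $n$ steps from $x_{k,i}$ to $x_{k+1,i}$ visit every label once, and $\eta_{k+1}/\eta_k=1+O(1/(k+1))$. Hence

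$$\Big\|\frac{x_{k+1,i}-x_{k,i}}{\eta_k}-\dot X(t_k)\Big\|=O\Big(\frac1{k+1}+\frac{T_0+1}{t_*}\Big).\tag{17}$$

When the right side is not small, this follows directly from (10).

**Epochs $k\ge k_0$.** Fix $i$. Let $\mathcal E$ be piecewise linear, with $\mathcal E(0)=0$ and $\mathcal E(t_k)=x_{k,i}-X(t_k)$ for $k\ge k_0$. We have $\|\mathcal E(t_*)\|=O(T_0+1)$ and $\|\ddot X(t)\|=O(1/t)$. By (17), $\mathcal E$ is $\nu$-Lipschitz once $k_0$ and then $t_*$ are large. Put

$$\tilde X=X+\mathcal E,\qquad\tilde Z(t)=Z_i(t)-\mu\big(\mathcal E(\max(t,t_*))-\mathcal E(t_*)\big),\qquad\varphi(t)=\int_0^t\langle\tilde Z,d\tilde X\rangle.$$

Consider the triples $(\tilde X,\tilde Z,\varphi)$ at $t=0$ and at $t=t_k$, $k\ge k_0$. By the perturbed form of (14), the left side of (15) is at least $Q/32$. So (15) holds for some $\Lambda\lesssim K^2$, even with its left side halved. The triple at $t=0$ is $(0,0,0)$.

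**Epochs $k<k_0$.** Give $x_{k,i}$ the gradient $\tilde Z(t_*)$ and the value of the tangent plane at $\tilde X(t_*)$. Inequalities based at such a point reduce to those based at $\tilde X(t_*)$, or to $0\ge0$. It remains to check a base point $\tilde X(s)$, with $s=0$ or $s>t_*$, and target $x_{k,i}$. Compared with the target $\tilde X(t_*)$, the left side of (15) gains the term

$$\big\langle\tilde Z(s)-\tilde Z(t_*),\ x_{k_0,i}-x_{k,i}\big\rangle.\tag{18}$$

Let $S$ be a large multiple of $T_0+1$, and take $t_*\ge S$. If $|s-t_*|\ge S$, then (18) is $O((T_0+1)|s-t_*|)$. Its modulus is at most $Q/64$, which the spare half absorbs.

Now let $t_*<s\le t_*+S$. The $\eta_l$-weighted mean of $1/(l+1)$ over $k\le l<k_0$ is largest for $k=0$, and tends to zero as $k_0\to\infty$. Summing (17) therefore gives, uniformly in $k<k_0$,

$$\frac{x_{k_0,i}-x_{k,i}}{T_k}=\dot X(t_*)+O(\nu)=\frac{\tilde X(s)-\tilde X(t_*)}{s-t_*}+O(\nu),$$

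once $k_0$ and then $t_*$ are large. Adding the perturbed form of (14) in both orders gives $\langle\Delta\tilde Z,\Delta\tilde X\rangle\ge\lambda^2(s-t_*)^2/16$. So (18) is at least $T_k(s-t_*)(\lambda^2/16-O(\nu))$, which is nonnegative for small $\nu$. This verifies (15) for the whole family.

**Conclusion of the proof.** Let $\Phi_i$ be a convex $\Lambda$-smooth interpolant for the Euclidean inner product, and set $f_i=\frac\mu2\|x\|_2^2+\Phi_i$. Each $f_i$ is $\mu$-strongly convex, $(\mu+\Lambda)$-smooth and minimized at zero. Moreover,

$$(\mu+\Lambda)/\mu\lesssim K^2\lesssim1/\theta.$$

By the definition of $\tilde Z$, the gradient $\nabla f_i(x_{k,i})=\mu x_{k,i}+\tilde Z(t_k)$ equals (16) for every $k\ge0$. By induction, cyclic Adam on this finite sum produces exactly the constructed run. Finally, $t_k\to\infty$, and $\|\Gamma_i(t)\|/t$ is bounded below. Thus $\|\nabla f_i(x_{k,i})\|\to\infty$ for each $i$, and smoothness gives $\|x_{k,i}\|\to\infty$. □
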